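\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
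\title{\textbf{Reflected forward-backward splitting: the exact convergence condition in high dimension and its hardness in fixed dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the convergence condition for the reflected forward-backward framework of Zheng, Fu, Dong and Li can be weakened. The problem is to find a zero of a sum of $n$ maximally monotone operators, some cocoercive operators and at least one monotone Lipschitz operator. In dimension at least $n+2$, we prove that the method converges for all solvable problems and all relaxation parameters in $(0,1)$ if and only if a semidefinite system, with one $2\times2$ multiplier per Lipschitz operator, is feasible. Otherwise it diverges geometrically on a linear variational inequality over an intersection of subspaces. In $\R^d$ with $d\ge4$, under a nondegeneracy assumption on the matrices, the admissible Lipschitz constants exceed those given by this system by a factor of at most $1+1/d+O(d^{-2})$, whatever the number of operators. This factor is sharp up to the last term, and it is NP-hard to approximate the true threshold within any factor below $1+1/d$. We also obtain sharp parameter ranges for three known methods.
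\end{abstract}

\section{Introduction}
Let $\HH$ be a real Hilbert space. We study splitting methods for finding $x\in\HH$ with
\begin{equation}\label{prob}
0\in\sum_{i=1}^nA_i(x)+\sum_{j=1}^mB_j(x)+\sum_{j=1}^lC_j(x),
\end{equation}
where $A_i$ is maximally monotone, $B_j$ is $\sigma_j$-cocoercive, and $C_j$ is monotone and $L_j$-Lipschitz continuous with $L_j>0$. Throughout, $m\ge0$ and $l\ge1$. The following two small subclasses will supply all our divergent instances.

\begin{example}\label{exVI}\textbf{(Linear variational inequality over subspaces)}
Let $A_i=N_{D_i}$ be the normal cone to a closed subspace $D_i$, let $\sigma_jB_j$ be an orthogonal projection, and let $C_j$ be linear. Then \eqref{prob} is a variational inequality over $D=\bigcap_iD_i$, and $0$ is a solution.
\end{example}

\begin{example}\label{exSP}\textbf{(Quadratic saddle-point problem)}
With $D_i$ and $B_j$ as above and convex-concave quadratic forms $\Psi_j$, consider
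\[
\min_{s\in D}\max_{t\in D}\ \sum_{j=1}^l\Psi_j(s,t)+\frac12\sum_{j=1}^m\big(\ip{s}{B_js}-\ip{t}{B_jt}\big).
\]
This is \eqref{prob} on $\HH\times\HH$ for the operators $N_{D_i\times D_i}$, $B_j\oplus B_j$ and $(\nabla_s\Psi_j,-\nabla_t\Psi_j)$.
\end{example}

For $m=l=0$, Ryu \cite{Ryu} and Malitsky and Tam \cite{MT23} found resolvent splittings that store only $n-1$ vectors. For $l=0$, \AA kerman et al.\ \cite{ACGN} described by a matrix inequality all frugal methods of this kind that are averaged, in sufficiently high dimension. Their necessity result concerns averagedness, which is a stronger requirement than convergence.

For $l\ge1$, the reflected terms of \cite{MT20} were brought into this setting by Arag\'on-Artacho et al.\ \cite{ring} and put in matrix form by Dao, Tam and Truong \cite{DTT1}. Zheng, Fu, Dong and Li \cite{ZFDL} combined the three kinds of operators, each with its own constant. They proved weak convergence under a matrix inequality and recovered three methods of \cite{FZD}. The most recent analysis we know, \cite{DTT2}, adds a scalar parameter to this inequality. These conditions are only shown to be sufficient. Lower bounds exist for individual methods: Ryu and V\~u \cite{RV} showed with a slowly rotating linear example that the forward-Douglas--Rachford-forward method can diverge, and Shehu \cite{Shehu} showed that the stepsize bound $1/(2L)$ of \cite{MT20} is sharp.

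In this paper we find the limit of the whole framework of \cite{ZFDL}, and we measure how much of it depends on the dimension. Our contributions are the following.
\begin{itemize}
\item[(a)] If $\dim\HH\ge n+2$, convergence for all problems and all relaxation parameters in $(0,1)$ is equivalent to the semidefinite condition \eqref{S} below (Theorem \ref{main}). The conditions of \cite{ZFDL,DTT2} are the case of identity multipliers, which can lose an unbounded factor. Restricting the problems to Example \ref{exVI} gains nothing.
\item[(b)] Suppose that the matrices are nondegenerate in the sense of Section \ref{dimsec}. In $\R^d$, $d\ge4$, the admissible Lipschitz constants exceed those given by \eqref{S} by a factor of at most $1+1/(d-3)$ for even $d$ and $1+1/(d-4)$ for odd $d$. Factors arbitrarily close to $1+1/(d-1)$ occur (Theorem \ref{gap}).
\item[(c)] For each fixed $d\ge4$, deciding convergence in $\R^d$ from the matrices is coNP-hard, and approximating the threshold within a factor below $1+1/d$ is NP-hard (Theorem \ref{hard}). Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test improves the worst-case ratio of \eqref{S} by more than $O(d^{-2})$.
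\end{itemize}

Several tools are borrowed. The passage to Gram matrices is that of performance estimation \cite{THG,RTBG}, and exactness of multipliers for a rich enough class of perturbations is a familiar theme in robust control \cite{MeT}. The Gaussian projection in (b) follows the matrix cube theorem \cite{BN} and the rank-constrained Grothendieck inequality \cite{BOV}. Part (c) starts from a theorem of Bhattiprolu et al.\ \cite{BGGLT}, which adapts one of Bri\"et, Regev and Saket \cite{BRS}. The main new step is Lemma \ref{div}. It turns a single configuration at which the Fej\'er estimate fails into an unbounded orbit, using two extra dimensions.

Section \ref{prel} collects notation and three lemmas. Section \ref{frame} states the algorithm and the new condition, Section \ref{conv} proves (a), and Section \ref{dimsec} proves (b) and (c). The appendix treats the three methods of \cite{FZD} and corrects a parameter range stated in \cite{ZFDL}.

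\section{Preliminaries}\label{prel}
We write $e_n=(1,\dots,1)^\top\in\R^n$. A real matrix acts on tuples of vectors through its Kronecker product with $\Id$, and $\HH^n$ carries the product inner product. For $u,v\in\HH$, let $\Gamma(u,v)$ be their $2\times2$ Gram matrix and put
\[
|u\wedge v|=\sqrt{\det\Gamma(u,v)},\qquad
\phi(u,v)=\sqrt{|u\wedge v|^2+\max\{\ip uv,0\}^2}.
\]
So $\phi(u,v)=\|u\|\|v\|$ if $\ip uv\ge0$, and $\phi(u,v)=|u\wedge v|$ otherwise. Let
\[
\mathcal X=\{X\in\R^{2\times2}:\ X=X^\top\succ0,\ X_{12}\ge0,\ \det X\ge1\}.
\]
A real symmetric $X$ lies in $\mathcal X$ if and only if $X_{12}\ge0$ and $X+\left(\begin{smallmatrix}0&\ii\\-\ii&0\end{smallmatrix}\right)\succeq0$. Hence $\mathcal X$ is closed, convex and described by linear matrix inequalities.

\begin{lem}\label{phi}
For $u,u',v\in\HH$ and $\mu>0$, the following hold.
\begin{itemize}
\item[\rm(i)] $\phi(u,v)=\max\{\ip cu:\|c\|\le\|v\|,\ \ip cv\ge0\}$. In particular, $|\phi(u,v)-\phi(u',v)|\le\|u-u'\|\|v\|$.
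\item[\rm(ii)] $2\phi(u,v)=\inf_{X\in\mathcal X}\tr(X\Gamma(u,v))$.
\item[\rm(iii)] $|u\wedge v|\le\phi(u-\mu v,v)\le|u\wedge v|+\|u\|^2/\mu$.
\end{itemize}
\end{lem}
\begin{proof}
(i) If $\ip uv\ge0$, a nonnegative multiple of $u$ attains $\|u\|\|v\|$. Otherwise $u=u^\perp-sv$ with $u^\perp\perp v$ and $s>0$. Then $\ip cu\le\ip c{u^\perp}\le|u\wedge v|$, with equality for a multiple of $u^\perp$.

(ii) Write $\Gamma=\Gamma(u,v)$. For $X\in\mathcal X$ we have $\tr(X\Gamma)\ge2\sqrt{\det X\det\Gamma}\ge2|u\wedge v|$. If $\Gamma_{12}\ge0$, then also $\tr(X\Gamma)\ge X_{11}\Gamma_{11}+X_{22}\Gamma_{22}\ge2\|u\|\|v\|$. Conversely, obtain $\Gamma'$ from $\Gamma+\eps I$, $\eps>0$, by replacing the off-diagonal entries with $\min\{\Gamma_{12},0\}$. Then $X=\sqrt{\det\Gamma'}\,(\Gamma')^{-1}$ lies in $\mathcal X$, and $\tr(X\Gamma)\le\tr(X\Gamma')=2\sqrt{\det\Gamma'}$. This tends to $2\phi(u,v)$ as $\eps\to0$.

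(iii) We have $|(u-\mu v)\wedge v|=|u\wedge v|$. If $\ip{u-\mu v}v>0$, then $\|v\|\le\|u\|/\mu$, so this inner product is at most $\|u\|^2/\mu$.
\end{proof}

\begin{lem}\label{gauss}
Let $Z$ be an $r\times N$ matrix with independent standard Gaussian entries, $r\ge2$, and let $u,v\in\R^N$. Then
\[
\E|Zu\wedge Zv|=(r-1)|u\wedge v|,\qquad \E\,\phi(Zu,Zv)\ge(r-1)\phi(u,v).
\]
\end{lem}
\begin{proof}
It suffices to prove the identity for orthonormal $u,v$. Then $|Zu\wedge Zv|$ is a product of independent $\chi_r$ and $\chi_{r-1}$ variables, and $\E\chi_r\,\E\chi_{r-1}=r-1$. Since $\E\ip{Zu}{Zv}=r\ip uv$, the inequality follows from Jensen's inequality for the convex function $(s,t)\mapsto(s^2+\max\{t,0\}^2)^{1/2}$.
\end{proof}

On a complex Hilbert space, $(\cdot\,|\,\cdot)$ is the Hermitian product, linear in its first argument. The space is also regarded as a real one with $\ip\cdot\cdot=\re(\cdot\,|\,\cdot)$.

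\begin{lem}\label{ext}
Let $c,v$ be vectors of a complex Hilbert space with $\|c\|\le\|v\|$ and $\ip cv\ge0$. There is a complex-linear monotone operator $T$ with $\|T\|\le1$ and $Tv=c$.
\end{lem}
\begin{proof}
If $v=0$, take $T=0$. Otherwise we may assume $\|v\|=1$. Put $\alpha=(c|v)$ and $\beta=\|c-\alpha v\|$. If $\beta=0$, take $T=\alpha\Id$. If $\beta>0$, let $T$ have the matrix $\left(\begin{smallmatrix}\alpha&-\beta\\ \beta&\bar\alpha\end{smallmatrix}\right)$ on the orthonormal pair $v$, $(c-\alpha v)/\beta$, and let it vanish on their orthogonal complement. On the span of this pair, $T^*T=\|c\|^2\Id$ and $T+T^*=2(\re\alpha)\Id$.
\end{proof}

\section{The framework and the exact condition}\label{frame}
\subsection{Algorithm}
The following structural assumption is in force throughout. Terms containing $H$ and $G$ are omitted when $m=0$.

\begin{asm}\label{asm}
The matrices $M\in\R^{n\times n'}$, $K\in\R^{n\times n}$, $H,G^\top\in\R^{n\times m}$ and $P,Q,R^\top\in\R^{n\times l}$ have these properties.
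\begin{itemize}
\item[(a)] $\ker M^\top=\R e_n$.
\item[(b)] $H^\top e_n=Ge_n=e_m$ and $P^\top e_n=Q^\top e_n=Re_n=e_l$. Moreover, $G_{ja}H_{bj}\ne0$ implies $a<b$, and $R_{ja}P_{bj}Q_{cj}\ne0$ implies $a<b<c$.
\item[(c)] $K$ is symmetric, has a positive diagonal, and $Ke_n=0$.
\end{itemize}
\end{asm}

Every choice allowed by \cite[Assumption 3.1]{ZFDL} satisfies this with $n'=n-1$. Indeed, the staircase conditions there give the orderings in (b), and the relations $K\succeq MM^\top$ and $e_n^\top Ke_n=0$ there give (c).

Let $S$ be the lower triangular matrix with $S+S^\top=K$. Let $\mathbf A,\mathbf B,\mathbf C$ act componentwise, and set
\[
F(\bx)=H\mathbf B(G\bx)+(P-Q)\mathbf C(R\bx)+Q\mathbf C(P^\top\bx).
\]
By (b), $F(\bx)_i$ depends only on $x_1,\dots,x_{i-1}$, and $F(\bx)_1=0$. Write $J_A=(\Id+A)^{-1}$.

\begin{alg}[{\cite[Algorithm 3.1]{ZFDL}}]\label{alg}
Choose $\bz^0\in\HH^{n'}$. For $k=0,1,\dots$, compute
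\begin{align*}
x_i^k&=J_{A_i/S_{ii}}\Big(\frac1{S_{ii}}\Big[(M\bz^k)_i-\sum_{a<i}K_{ia}x_a^k-F(\bx^k)_i\Big]\Big),\qquad i=1,\dots,n,\\
\bz^{k+1}&=\bz^k-\gamma_kM^\top\bx^k.
\end{align*}
\end{alg}
Equivalently, $\bx^k$ is the unique solution of
\begin{equation}\label{incl}
M\bz^k\in\mathbf A(\bx^k)+S\bx^k+F(\bx^k).
\end{equation}

\begin{dfn}\label{defconv}
Fix the matrices and the constants $\sigma_j,L_j$. Algorithm \ref{alg} is \emph{convergent on} $\HH$ if the following holds for every solvable problem \eqref{prob} on $\HH$ with these constants, every $\bz^0$, and every sequence $\gamma_k\in[0,1]$ with $\liminf\gamma_k(1-\gamma_k)>0$: the sequence $\{\bz^k\}$ converges weakly, and the sequences $\{x_i^k\}$ converge weakly to a common solution.
\end{dfn}

This is the convergence asserted in \cite[Theorem 4.1]{ZFDL}. To state our condition, put $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$ and
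\begin{gather*}
u(\bx)=(P-Q)^\top\bx,\qquad v(\bx)=(P^\top-R)\bx,\qquad w(\bx)=(H^\top-G)\bx,\\
\Lambda=K-MM^\top-\tfrac12(H-G^\top)\Sigma^{-1}(H^\top-G),\qquad
\Phi(\bx)=2\sum_{j=1}^lL_j\,\phi\big(u_j(\bx),v_j(\bx)\big).
\end{gather*}
None of $u,v,w,\Phi$ and $\ip\bx{\Lambda\bx}$ changes when a common vector is added to all components of $\bx$. Let $W_j\in\R^{n\times2}$ consist of the $j$th columns of $P-Q$ and $P-R^\top$. It has rank two, because the $j$th columns of $P,Q,R^\top$ are nonzero and have disjoint supports. The condition is
\begin{equation}\label{S}
\Lambda\succeq\sum_{j=1}^lL_jW_jX_jW_j^\top\quad\text{for some }X_1,\dots,X_l\in\mathcal X.\tag{S}
\end{equation}

\begin{lem}\label{dual}
If \eqref{S} holds, then $\Phi(\bx)\le\ip\bx{\Lambda\bx}$ for all $\bx\in\HH^n$, in every $\HH$. If \eqref{S} fails, then $\Phi(\by)>\ip\by{\Lambda\by}$ for some $\by\in(\R^{n-1})^n$.
\end{lem}
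\begin{proof}
We have $\ip\bx{W_jXW_j^\top\bx}=\tr\big(X\Gamma(u_j(\bx),v_j(\bx))\big)$, so the first claim follows from Lemma \ref{phi}(ii).

For the second, consider the convex set
\[
\mathcal K=\Big\{Y+\sum_jL_jW_jX_jW_j^\top:\ Y\succeq0,\ X_j\in\mathcal X\Big\}.
\]
It is closed: all summands are positive semidefinite and each $W_j$ is injective, so a bounded sum has bounded $Y$ and $X_j$. If $\Lambda\notin\mathcal K$, some symmetric $V$ satisfies $\tr(V\Lambda)<\inf_{Y'\in\mathcal K}\tr(VY')$. As $Y\succeq0$ is arbitrary, $V\succeq0$. Thus $V$ is the Gram matrix of vectors $y_1,\dots,y_n$, and by Lemma \ref{phi}(ii) the inequality reads $\ip\by{\Lambda\by}<\Phi(\by)$. After subtracting $y_1$ from all of them, the vectors span at most $n-1$ dimensions.
\end{proof}

\subsection{Relationship with the existing conditions}
The inequality in \cite[Assumption 3.1(c)]{ZFDL} is \eqref{S} with $X_j=I$. So is \cite[Assumption 3.3]{DTT2}, once its two scalar parameters are absorbed into $M$ and $K$. Weights in Young's inequality would give diagonal $X_j$. The off-diagonal entry comes from using the monotonicity of $C_j$ between its two evaluation points, and it can matter by an unbounded factor.

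\begin{example}
Let $n=3$, $m=0$, $l=1$, $R=(1,0,0)$, $P=(0,1,0)^\top$ and $Q=(0,0,1)^\top$, so that $u=x_2-x_3$ and $v=x_2-x_1$. For $\nu>0$ define $M^\top\bx=(v/\nu,\ \nu(u+v))$ and $K=2MM^\top$. Then \eqref{S} holds for $L_1\le1$, with $X_1=\left(\begin{smallmatrix}\nu^2&\nu^2\\ \nu^2&\nu^2+\nu^{-2}\end{smallmatrix}\right)$. Testing with $u=-v$ shows that any diagonal $X_1\in\mathcal X$ requires $L_1\le1/(2\nu^2)$.
\end{example}

\section{Convergence and divergence analysis}\label{conv}
We begin with sufficiency. The argument follows the usual Fej\'er scheme, as in \cite{DTT1,ZFDL}, with a sharper estimate of the reflected terms.

\begin{lem}\label{suff}
If $\Phi(\bx)\le\ip\bx{\Lambda\bx}$ for all $\bx\in\HH^n$, then Algorithm \ref{alg} is convergent on $\HH$.
\end{lem}
\begin{proof}
Let $\Theta$ be the set of $\bar\bz$ such that $M\bar\bz\in\mathbf A(\bar\bx)+S\bar\bx+F(\bar\bx)$ for some $\bar\bx=(\bar x,\dots,\bar x)$. We have $e_n^\top Se_n=0$ and $\sum_iF(\bar\bx)_i=\sum_jB_j\bar x+\sum_jC_j\bar x$, and the range of $M$ consists of the tuples with zero sum. Hence the points $\bar x$ that occur are exactly the solutions of \eqref{prob}, and $\Theta\ne\emptyset$.

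Fix such $\bar\bz,\bar\bx$. For $\bx\in\HH^n$, put $g_j=(G\bx)_j$, $b_j=(P^\top\bx)_j$ and $c_j=C_jb_j-C_j(R\bx)_j$. Then
\begin{equation}\label{Fform}
F(\bx)=H\mathbf B(g)+P\mathbf C(b)-(P-Q)c .
\end{equation}
Since $\|c_j\|\le L_j\|v_j\|$ and $\ip{c_j}{v_j}\ge0$, cocoercivity, monotonicity and Lemma \ref{phi}(i) give
\begin{align*}
\ip{F(\bx)-F(\bar\bx)}{\bx-\bar\bx}
&=\sum_j\ip{B_jg_j-B_j\bar x}{g_j-\bar x+w_j}\\
&\quad+\sum_j\ip{C_jb_j-C_j\bar x}{b_j-\bar x}-\sum_j\ip{c_j}{u_j}\\
&\ge-\sum_j\frac{\|w_j\|^2}{4\sigma_j}-\frac12\Phi(\bx).
\end{align*}
By \eqref{incl}, the monotonicity of $\mathbf A$ and $Ke_n=0$, it follows that
\[
2\ip{\bz^k-\bar\bz}{M^\top\bx^k}\ge\|M^\top\bx^k\|^2+\ip{\bx^k}{\Lambda\bx^k}-\Phi(\bx^k)\ge\|M^\top\bx^k\|^2.
\]
Therefore
\[
\|\bz^{k+1}-\bar\bz\|^2\le\|\bz^k-\bar\bz\|^2-\gamma_k(1-\gamma_k)\|M^\top\bx^k\|^2 .
\]
So $\{\bz^k\}$ is Fej\'er monotone with respect to $\Theta$, and $M^\top\bx^k\to0$. The latter means $x_i^k-x_1^k\to0$ for all $i$. Since $x_1^k=J_{A_1/S_{11}}((M\bz^k)_1/S_{11})$, the sequences $\bx^k$ and $\mathbf a^k=M\bz^k-S\bx^k-F(\bx^k)\in\mathbf A(\bx^k)$ are bounded.

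List the pairs $(x_i^k,a_i^k)$, $(x_1^k,B_jx_1^k)$, $(x_1^k,C_jx_1^k)$ as $(p_s^k,t_s^k)$. Each lies in the graph of a maximally monotone operator $T_s$. Summing the components of $\mathbf a^k$ and using Lipschitz continuity, we get $\sum_st_s^k\to0$. Hence $\sum_s\ip{p_s^k}{t_s^k}\to0$. Take any subsequence along which $\bz^k\rightharpoonup\hat\bz$, $x_1^k\rightharpoonup\hat x$ and $t_s^k\rightharpoonup\hat t_s$. Then $\sum_s\hat t_s=0$, and for all $(p_s,t_s)$ in the graphs of the $T_s$,
\[
0\le\sum_s\ip{p_s^k-p_s}{t_s^k-t_s}\longrightarrow\sum_s\ip{\hat x-p_s}{\hat t_s-t_s}.
\]
The product of the $T_s$ is maximally monotone, so $\hat t_s\in T_s\hat x$ for all $s$. Passing to the weak limit in the definition of $\mathbf a^k$ now shows that $\hat\bz\in\Theta$, with associated solution $\hat x=J_{A_1/S_{11}}((M\hat\bz)_1/S_{11})$. By Opial's lemma \cite[Lemma 2.47]{BC}, $\{\bz^k\}$ converges weakly. The formula for $\hat x$ then shows that $\{x_1^k\}$ has only one weak cluster point.
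\end{proof}

The next lemma is the key to all our lower bounds. We add to a violating configuration $\by$ a large component that is almost the same for all $i$. It leaves $\Phi$ and $\Lambda$ almost unaffected, but its small deviations let us balance the $n$ resolvent equations one by one.

\begin{lem}\label{div}
Let $r\ge2$ be even and $\gamma>0$. Suppose that $\by\in(\R^r)^n$ satisfies
\begin{equation}\label{viol}
\Phi(\by)>\ip\by{\Lambda\by}+(1-\gamma)\|M^\top\by\|^2.
\end{equation}
Then there are a problem of Example \ref{exVI} on $\R^{r+2}$ with constants $\sigma_j,L_j$, a point $\bz^0$ and a number $\rho>1$ such that, for $\gamma_k\equiv\gamma$,
\[
\|\bz^k\|=\rho^k\|\bz^0\|>0,\qquad\|x_i^k\|=\rho^k\|x_i^0\|>0,\qquad\|M^\top\bx^k\|=\rho^k\|M^\top\bx^0\|>0 .
\]
The same holds for a problem of Example \ref{exSP} on $\R^{r+2}\times\R^{r+2}$.
\end{lem}
\begin{proof}
If $M^\top\by=0$, both sides of \eqref{viol} vanish. So $M^\top\by\ne0$. Identify $\R^r$ with $E=\C^{r/2}$ and $\R^{r+2}$ with the orthogonal sum $E\oplus\C f$, where $\|f\|=1$. For $\eps>0$ and $\eta\in\C^n_0:=\{\eta\in\C^n:e_n^\top\eta=0\}$, put
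\[
x_i=y_i+(\eps^{-1}+\eps\eta_i)f,\qquad i=1,\dots,n .
\]
All limits below are taken as $\eps\to0$ and are uniform for $\eta$ in bounded sets. We have $\eps x_i\to f$, and $u,v,w$ at $\bx$ tend to their values at $\by$.

\emph{Step 1: the cocoercive operators.} Let $g_j=(G\bx)_j$. If $w_j(\by)=0$, take $B_j=0$. Otherwise put
\[
\theta_j=-\tfrac12\|w_j(\by)\|^2-\big((G\by)_j\,\big|\,w_j(\by)\big),\qquad h_j=w_j(\by)+\eps\bar\theta_jf,
\]
and let $\sigma_jB_j$ be the orthogonal projection onto $\C h_j$. Then $h_j\to w_j(\by)$ and
\[
(g_j|h_j)=\big((G\by)_j\,\big|\,w_j(\by)\big)+\theta_j\big(1+\eps^2(G\eta)_j\big)\to-\tfrac12\|w_j(\by)\|^2.
\]
In both cases $B_jg_j\to-w_j(\by)/(2\sigma_j)$, and so
\begin{equation}\label{Blim}
\ip{B_jg_j}{(H^\top\bx)_j}=\sigma_j\|B_jg_j\|^2+\ip{B_jg_j}{w_j(\bx)}\to-\frac{\|w_j(\by)\|^2}{4\sigma_j}.
\end{equation}

\emph{Step 2: the Lipschitz operators.} By Lemmas \ref{phi}(i) and \ref{ext}, there is a complex-linear monotone $T_j$ on $E$ with $\|T_j\|\le1$ and
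\[
\ip{T_jv_j(\by)}{u_j(\by)}=\phi(u_j(\by),v_j(\by)).
\]
Extend it by $T_jf=0$. Let $b_j=(P^\top\bx)_j$. Since $\eps b_j\to f$, the orthogonal projection $\Pi_j$ onto $(\C b_j)^\perp$ tends to the projection onto $E$. Define
\[
C_j=L_j\big(\Pi_jT_j\Pi_j+\ii(\Id-\Pi_j)\big).
\]
This operator is monotone, $\|C_j\|\le L_j$, $C_jb_j=\ii L_jb_j$, and $C_jv_j(\bx)\to L_jT_jv_j(\by)$. In \eqref{Fform} we now have $c_j=C_jv_j(\bx)$ and $\ip{C_jb_j}{b_j}=0$. Together with \eqref{Blim}, this gives
\begin{equation}\label{Flim}
\ip{F(\bx)}\bx\to-\sum_j\frac{\|w_j(\by)\|^2}{4\sigma_j}-\frac12\Phi(\by),\qquad
\eps\big(S\bx+F(\bx)\big)_i\to p_if,
\end{equation}
where $p_i=(Se_n)_i+\ii\sum_jP_{ij}L_j$. Note that $\sum_ip_i=\ii\sum_jL_j\ne0$.

\emph{Step 3: the choice of $\eta$.} Let $\mathcal L=MM^\top$. For $(\tau,\eta)\in\C\times\C^n_0$ define $\mathcal E^\eps(\tau,\eta)\in\C^n$ by
\[
\mathcal E^\eps_i(\tau,\eta)=\tau\eps^2\big((S\bx+F(\bx))_i\,\big|\,x_i\big)+\big((\mathcal L\bx)_i\,\big|\,x_i\big),
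\]
where $F$ is built from the operators of Steps 1 and 2. On any bounded set and for small $\eps$, this map is continuous. By \eqref{Flim} and $\mathcal Le_n=0$, it converges uniformly there to the affine map
\[
\mathcal E^0_i(\tau,\eta)=\tau p_i+(\mathcal L\eta)_i+\big((\mathcal L\by)_i\,\big|\,y_i\big).
\]
The linear part $\mathcal A$ of $\mathcal E^0$ is a bijection onto $\C^n$, because $\mathcal L$ is a bijection of $\C^n_0$ and $p\notin\C^n_0$. Summing the components shows that the zero $(\tau_0,\eta_0)$ of $\mathcal E^0$ has
\[
\tau_0=\ii\,\|M^\top\by\|^2\Big/\sum_jL_j\ne0 .
\]
The map $\Id-\mathcal A^{-1}\mathcal E^\eps$ tends uniformly to the constant $(\tau_0,\eta_0)$ on the closed ball of radius $|\tau_0|/2$ about that point. For small $\eps$, Brouwer's theorem therefore gives a zero $(\tau,\eta)$ of $\mathcal E^\eps$ in this ball. Fix one for each such $\eps$, and put
\[
\omega=\frac1{\tau\eps^2},\qquad \mathbf a=-S\bx-F(\bx)-\omega\mathcal L\bx,\qquad D_i=\C x_i .
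\]
The equation $\mathcal E^\eps=0$ says that $(a_i|x_i)=0$, that is, $a_i\in N_{D_i}(x_i)$, for every $i$.

\emph{Step 4: growth.} From $\ip{\mathbf a}\bx=0$, \eqref{Flim} and the definition of $\Lambda$,
\[
2(\re\omega)\|M^\top\bx\|^2=-\ip\bx{K\bx}-2\ip{F(\bx)}\bx\ \to\ \Phi(\by)-\ip\by{\Lambda\by}-\|M^\top\by\|^2 .
\]
Since $M^\top\bx\to M^\top\by\neq0$, \eqref{viol} implies $2\re\omega>-\gamma$ for small $\eps$. Fix such an $\eps$, small enough that also $M^\top\bx\ne0$ and all $x_i\ne0$. Then $\zeta=1+\gamma/\omega$ satisfies
\[
|\zeta|^2=1+\gamma(2\re\omega+\gamma)/|\omega|^2>1 .
\]
Take $\bz^0=-\omega M^\top\bx$. Then $M\bz^0=\mathbf a+S\bx+F(\bx)$, so $\bx^0=\bx$ by \eqref{incl}, and $\bz^1=-(\omega+\gamma)M^\top\bx=\zeta\bz^0$. All resolvents and forward operators are complex-linear. Hence $\bz^k=\zeta^k\bz^0$ and $\bx^k=\zeta^k\bx$, and we can take $\rho=|\zeta|$.

\emph{Step 5: the saddle-point problem.} Write $C_j=U_j+\ii V_j$ with $U_j,V_j$ Hermitian and $U_j\succeq0$. Let
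\[
\Psi_j(s,t)=\tfrac12\ip s{U_js}+\ip s{V_jt}-\tfrac12\ip t{U_jt}.
\]
The operator $(\nabla_s\Psi_j,-\nabla_t\Psi_j)$ sends $(s,\ii s)$ to $(C_js,\ii C_js)$ and $(s,-\ii s)$ to $(C_j^*s,-\ii C_j^*s)$. These two subspaces are orthogonal complements, so the operator is monotone and $L_j$-Lipschitz. The iterates starting from $(\bz^0,\ii\bz^0)$ are $(\bz^k,\ii\bz^k)$ and $(\bx^k,\ii\bx^k)$.
\end{proof}

We can now state the exact criterion.

\begin{theorem}\label{main}
Let Assumption \ref{asm} hold, $l\ge1$ and $\dim\HH\ge n+2$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] Algorithm \ref{alg} is convergent on $\HH$.
\item[\rm(ii)] For every constant $\gamma_k\equiv\gamma\in(0,1)$, every problem of Example \ref{exVI} on $\HH$ and every $\bz^0$, the sequence $\{x_1^k\}$ is bounded.
\item[\rm(iii)] Condition \eqref{S} holds.
\end{itemize}
The implication {\rm(iii)$\Rightarrow$(i)} holds in every dimension.
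\end{theorem}
\begin{proof}
Lemmas \ref{dual} and \ref{suff} give (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear. Suppose that \eqref{S} fails, and let $r$ be the even member of $\{n-1,n\}$. Lemma \ref{dual} gives $\by\in(\R^r)^n$ satisfying \eqref{viol} for all $\gamma<1$ close to $1$. Embed the problem of Lemma \ref{div} in $\HH$, extending $B_j$ and $C_j$ by zero on the orthogonal complement. This contradicts (ii).
\end{proof}

\section{The influence of the dimension}\label{dimsec}
Call the data \emph{nondegenerate} if $\Lambda$ is positive definite on $e_n^\perp$. We assume this in the present section. It guarantees that \eqref{S} holds for small $L_j$.

Keep the matrices and the $\sigma_j$ fixed, and replace each $L_j$ by $tL_j$. Let $t_d$ be the supremum of the $t>0$ for which Algorithm \ref{alg} is then convergent on $\R^d$. Let $t_\infty$ be the largest $t$ for which \eqref{S} holds. Substituting $Y_j=tX_j$ shows that $t_\infty$ is the value of a semidefinite program. Put
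\[
\kappa_d=\max\{\Phi(\bx):\bx\in(\R^d)^n,\ \ip\bx{\Lambda\bx}=1\},\qquad r(d)=2\lfloor d/2\rfloor-2 .
\]
The numbers $\kappa_d$ are positive, nondecreasing in $d$, and constant for $d\ge n-1$. Lemmas \ref{dual}, \ref{suff} and \ref{div} give
\begin{equation}\label{sand}
t_\infty=\frac1{\kappa_{n-1}}\le\frac1{\kappa_d}\le t_d\quad(d\ge1),\qquad t_d\le\frac1{\kappa_{r(d)}}\quad(d\ge4).
\end{equation}

\subsection{The largest gain}
We first show that any weighted sum of areas can be built into the framework.

\begin{lem}\label{real}
Let $\alpha_j,\beta_j\in\R^N$ and $L_j>0$ for $j=1,\dots,l$, let $\delta>0$, and put
\[
\rho_d=\max\Big\{2\sum_jL_j|\alpha_j^\top\by\wedge\beta_j^\top\by|:\ \by\in(\R^d)^N,\ \|\by\|\le1\Big\}.
\]
There are nondegenerate data satisfying Assumption \ref{asm}, with $m=0$, $n=2N+3$ and $n'=n-1$, such that $\rho_d\le\kappa_d\le\rho_d+\delta$ for all $d$. For rational input they are rational and computable in polynomial time.
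\end{lem}
\begin{proof}
Choose an integer $\mu>4\sum_jL_j\|\alpha_j\|^2/\delta$ and put $\alpha_j'=\alpha_j-\mu\beta_j$. Let $c$ be an integer that bounds all of $\|\alpha_j'\|$, $\|\beta_j\|$, $|1+e_N^\top\alpha_j'|$ and $|1+e_N^\top\beta_j|$. Choose an integer $\nu>20c^2\sum_jL_j/\delta$. Subtract the middle component $x_{N+2}$ from all components of $\bx$, and write the result as
\[
(\by,\ s,\ 0,\ \by',\ s'),\qquad \by,\by'\in\HH^N,\quad s,s'\in\HH .
\]
Define $M^\top\bx=(\by,\nu s,\nu(\by'-\by),\nu s')$ and $K=2MM^\top$, so that $\Lambda=MM^\top$. In the same block form, let the $j$th columns of $R^\top$, $P$ and $Q$ be
\[
(-\beta_j,\,1+e_N^\top\beta_j,\,0,\,0,\,0),\qquad(0,0,1,0,0),\qquad(0,\,0,\,0,\,-\alpha_j',\,1+e_N^\top\alpha_j').
\]
Assumption \ref{asm} holds, as do the staircase conditions of \cite{ZFDL}, and
\[
u_j=\alpha_j'^\top\by'-(1+e_N^\top\alpha_j')s',\qquad v_j=\beta_j^\top\by-(1+e_N^\top\beta_j)s .
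\]
Taking $\by'=\by$ and $s=s'=0$, Lemma \ref{phi}(iii) gives $\kappa_d\ge\rho_d$.

Conversely, let $\|M^\top\bx\|=1$. Then $\|\by\|\le1$, $\|u_j-\alpha_j'^\top\by\|\le2c/\nu$, $\|v_j-\beta_j^\top\by\|\le c/\nu$ and $\|v_j\|\le2c$. Since $\phi$ is symmetric, Lemma \ref{phi}(i) and (iii) give
\[
\phi(u_j,v_j)\le\phi(\alpha_j'^\top\by,\beta_j^\top\by)+\frac{5c^2}\nu
\le|\alpha_j^\top\by\wedge\beta_j^\top\by|+\frac{\|\alpha_j\|^2}\mu+\frac{5c^2}\nu .
\]
Hence $\Phi(\bx)\le\rho_d+\delta$.
\end{proof}

\begin{theorem}\label{gap}
\begin{itemize}
\item[\rm(i)] For $d\ge4$ and all nondegenerate data satisfying Assumption \ref{asm},
\[
t_\infty\le t_d\le\Big(1+\frac1{r(d)-1}\Big)t_\infty .
\]
\item[\rm(ii)] For $d\ge2$, the supremum of $t_d/t_\infty$ over such data is at least $1+1/(d-1)$, already for $m=0$.
\end{itemize}
In particular, this supremum equals $1+1/d+O(d^{-2})$ as $d\to\infty$.
\end{theorem}
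\begin{proof}
(i) Let $r=r(d)$, let $\bx$ attain $\kappa_{n-1}$, and apply one $r\times(n-1)$ standard Gaussian matrix $Z$ to all its components. By Lemma \ref{gauss},
\[
(r-1)\kappa_{n-1}\le\E\,\Phi(Z\bx)\le\kappa_r\,\E\ip{Z\bx}{\Lambda Z\bx}=r\kappa_r .
\]
Now use \eqref{sand}.

(ii) Let $N>d$, and let $\alpha,\beta$ be independent standard Gaussian vectors in $\R^N$. For $2\le k\le N$ and $\by\in(\R^k)^N$, the vectors $\alpha^\top\by$ and $\beta^\top\by$ are independent Gaussians with covariance $V=\sum_iy_iy_i^\top$. Thus
\[
\E|\alpha^\top\by\wedge\beta^\top\by|=\E\sqrt{\det(Z^\top VZ)},
\]
where $Z$ is a $k\times2$ standard Gaussian matrix. The right side is concave in $V\succeq0$ and invariant under orthogonal conjugation. Subject to $\tr V=\|\by\|^2\le1$, it is therefore largest at $V=I/k$, which is attainable. Its value there is $(k-1)/k$ by Lemma \ref{gauss}.

Approximate $(\alpha,\beta)$ in $L^2$ by a random pair taking finitely many values $(\alpha_j,\beta_j)$, with probabilities $L_j$. For $\|\by\|\le1$, replacing $(\alpha,\beta)$ by $(\tilde\alpha,\tilde\beta)$ changes the area by at most $\|\alpha-\tilde\alpha\|\|\beta\|+\|\tilde\alpha\|\|\beta-\tilde\beta\|$. So $\rho_d$ and $\rho_N$ can be made arbitrarily close to $2(d-1)/d$ and $2(N-1)/N$. By Lemma \ref{real} and \eqref{sand}, the ratio $t_d/t_\infty$ is at least $\kappa_N/\kappa_d$, which can be made arbitrarily close to $\frac{N-1}N\cdot\frac d{d-1}$. Let $N\to\infty$.
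\end{proof}

\subsection{The gain cannot be computed efficiently}
We use the case of the $2\to1$ norm in \cite[Theorem 3.1]{BGGLT}. The matrix constructed in \cite[Section 3.1]{BGGLT} is a rational orthogonal projector, and the result gives the following.

\begin{lem}[\cite{BGGLT}]\label{pcp}
For each $\eps>0$, a polynomial-time algorithm maps a {\rm3-CNF} formula to a rational orthogonal projector $\Pi\in\R^{N\times N}$ with these properties. If the formula is satisfiable, the range of $\Pi$ contains a vector in $\{-1,1\}^N$. If it is not, every $f$ in the range satisfies
\[
\frac1N\sum_i|f_i|\le(1+\eps)\sqrt{\frac2\pi}\,\Big(\frac1N\sum_if_i^2\Big)^{1/2}.
\]
\end{lem}

The constant in our hardness result comes from the next inequality.

\begin{lem}\label{area}
For independent centred Gaussian vectors $\xi,\xi'$ in $\R^d$ with arbitrary covariances,
\[
2\,\E|\xi\wedge\xi'|\le\frac d{d+1}\big(\E\|\xi\|^2+\E\|\xi'\|^2\big).
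\]
\end{lem}
\begin{proof}
We may assume that both covariances are nonzero. Let $T=\E[\xi\xi^\top/\|\xi\|]$ and $a=\tr T=\E\|\xi\|$, and define $T',a'$ likewise. From $\sqrt{1-s}\le1-s/2$ and independence,
\[
2\,\E|\xi\wedge\xi'|\le\E\Big[2\|\xi\|\|\xi'\|-\frac{\ip\xi{\xi'}^2}{\|\xi\|\|\xi'\|}\Big]=2aa'-\tr(TT').
\]
In a suitable orthonormal basis $\xi=(\lambda_1g_1,\dots,\lambda_dg_d)$ with independent standard Gaussians $g_i$, and $T$ is diagonal by symmetry. Gaussian integration by parts gives
\[
\E[\|\xi\|(g_i^2-1)]=\E[\lambda_i^2g_i^2/\|\xi\|]=T_{ii}.
\]
Bessel's inequality for the orthonormal functions $1$ and $(g_i^2-1)/\sqrt2$ then yields $\E\|\xi\|^2\ge a^2+\frac12\tr T^2$. The same holds for $\xi'$. Since $\tr\big((T+T')^2\big)\ge(a+a')^2/d\ge4aa'/d$ and $\tr(TT')\ge0$,
\begin{align*}
\E\|\xi\|^2+\E\|\xi'\|^2&\ge2aa'+\tfrac12\tr\big((T+T')^2\big)-\tr(TT')\\
&\ge\Big(1+\frac1d\Big)\big(2aa'-\tr(TT')\big).\qedhere
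\end{align*}
\end{proof}

\begin{theorem}\label{hard}
Fix $d\ge4$ and $1<c<1+1/d$. Given rational nondegenerate data satisfying Assumption \ref{asm}, it is NP-hard to distinguish between $t_d\le1$ and $t_d\ge c$, even when $m=0$. Consequently, deciding whether Algorithm \ref{alg} is convergent on $\R^d$ is coNP-hard.
\end{theorem}
\begin{proof}
Choose rational $\eps,\delta>0$ with $(1+\eps)^2d/(d+1)+\delta\le1/c$, and let $\Pi$ be given by Lemma \ref{pcp}. Apply Lemma \ref{real} with $2N$ variables $\by=(\by^1,\by^2)$ and $l=N^2$ terms, indexed by pairs $(i,j)$. The term $(i,j)$ has weight $1/N$ and the linear forms $f_i=(\Pi\by^1)_i$ and $f_j'=(\Pi\by^2)_j$. Thus
\[
\rho_d=\max_{\|\by\|\le1}\ \frac2N\sum_{i,j}|f_i\wedge f_j'| .
\]

Suppose that the formula is satisfiable, and let $s\in\{-1,1\}^N$ lie in the range of $\Pi$. In $\R^2$, take $y^1_i=(s_i,0)/\sqrt{2N}$ and $y^2_i=(0,s_i)/\sqrt{2N}$. This gives $\kappa_2\ge\rho_2\ge1$, so $t_d\le1$ by \eqref{sand}.

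Suppose that it is unsatisfiable, and let $\by\in(\R^d)^{2N}$ with $\|\by\|\le1$. Let $\xi,\xi'$ be independent centred Gaussians with covariances $V=\frac1N\sum_if_if_i^\top$ and $V'=\frac1N\sum_jf'_jf_j'^\top$. For every $b\in\R^d$, the vector $(\ip{f_i}b)_i$ lies in the range of $\Pi$. So, for any $d\times d$ matrix $U$ and a standard Gaussian vector $g$,
\begin{align*}
\frac1N\sum_i\|Uf_i\|&=\sqrt{\frac\pi2}\ \E\,\frac1N\sum_i|\ip{f_i}{U^\top g}|\\
&\le(1+\eps)\,\E\|V^{1/2}U^\top g\|=(1+\eps)\,\E\|U\xi\| .
\end{align*}
The last equality holds because $V^{1/2}U^\top$ and $UV^{1/2}$ have the same singular values. The same estimate holds for $f'$ and $\xi'$. For fixed $b$, the function $a\mapsto|a\wedge b|$ has the form $\|Ua\|$. Applying the estimate in each variable in turn, and then Lemma \ref{area}, we obtain
\[
\frac2N\sum_{i,j}|f_i\wedge f'_j|\le2N(1+\eps)^2\,\E|\xi\wedge\xi'|\le(1+\eps)^2\frac d{d+1}\,N\tr(V+V').
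\]
Here $N\tr(V+V')=\|\Pi\by^1\|^2+\|\Pi\by^2\|^2\le1$. Hence $\kappa_d\le1/c$, and $t_d\ge c$ by \eqref{sand}.

Finally, multiply the $L_j$ by a fixed rational $t\in(1,c)$. The algorithm is then convergent on $\R^d$ if and only if the formula is unsatisfiable.
\end{proof}

\begin{rem}
We have no upper bound on $t_d/t_\infty$ for $d=2,3$, and we have not determined the terms of order $d^{-2}$. The hypothesis $l\ge1$ is needed in Step 3 of Lemma \ref{div}, so nothing is claimed for purely cocoercive problems.
\end{rem}

\appendix
\section{Sharp ranges for three realisations}
Let $n\ge3$, $m=n-1$ and $l=n-2$. We take the matrices of the three methods of \cite{FZD} from the appendix of \cite{ZFDL}, and write $h$ for the stepsize called $d$ there. In each case there are differences $\Delta_1,\dots,\Delta_{n-1}$ of the $x_i$ such that $M^\top\bx=-\lambda\Delta$ and $w_j=v_j=\Delta_j$. The remaining data are as follows.
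\[
\begin{array}{l|c|c|c}
\text{method}&\Delta_j&u_j&h\ip\bx{K\bx}\\ \hline
\text{sequential}&x_{j+1}-x_j&-\Delta_{j+1}&2\|\Delta\|^2\\
\text{parallel}&x_{j+1}-x_1&\Delta_j-\Delta_{j+1}&2\|\Delta\|^2\\
\text{distributed (ring)}&x_{j+1}-x_j&-\Delta_{j+1}&\|\Delta\|^2+\|\sum_j\Delta_j\|^2
\end{array}
\]
After rescaling $\bz$, the iteration with $\gamma_k\equiv\gamma$ depends on $\lambda$ and $\gamma$ only through $\widetilde\gamma=\lambda^2h\gamma$. Let $\mathcal J$ be the symmetric tridiagonal matrix of order $n-1$ with diagonal entries $1/(2\sigma_j)$ and off-diagonal entries $L_j$. Let $\mathcal J'=\mathcal J+2\diag(L_1,\dots,L_{n-2},0)$.

\begin{theorem}\label{three}
Let $\dim\HH\ge4$ and $h,\widetilde\gamma>0$. Put
\[
\gamma^*=\begin{cases}
2-h\lambda_{\max}(\mathcal J)&\text{for the sequential method},\\
2-h\lambda_{\max}(\mathcal J')&\text{for the parallel method},\\
1-h\big(\frac1{2\sigma}+2L\cos\frac\pi n\big)&\text{for the ring method with }\sigma_j\equiv\sigma,\ L_j\equiv L .
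\end{cases}
\]
If $\widetilde\gamma<\gamma^*$, the method converges weakly on every solvable problem. If $\widetilde\gamma>\gamma^*$, it diverges on a problem of Example \ref{exVI}.
\end{theorem}
\begin{proof}
Using $\phi(u,v)\le\|u\|\|v\|$ and the triangle inequality, we bound $\Phi(\bx)+\sum_j\|w_j\|^2/(2\sigma_j)$ by the quadratic form of $\mathcal J$ (of $\mathcal J'$ for the parallel method) at $(\|\Delta_j\|)_j$. For equal constants, $\mathcal J$ has largest eigenvalue $\frac1{2\sigma}+2L\cos\frac\pi n$, with eigenvector $(\sin\frac{j\pi}n)_j$. Hence in all three cases
\begin{equation}\label{app}
\ip\bx{K\bx}-\sum_j\frac{\|w_j\|^2}{2\sigma_j}-\Phi(\bx)\ge\frac{\gamma^*}h\|\Delta\|^2 .
\end{equation}

Equality is attained in $\R^2=\C$ with $\Delta\ne0$. For the first two methods take $\Delta_j=(-1)^jp_j$, where $p$ is the Perron vector of the relevant matrix. For the ring take $\Delta_j=e^{\ii j\vartheta}\sin\frac{j\pi}n$, with $\vartheta=\pi$ for odd $n$ and $\vartheta=\pi-\pi/n$ for even $n$. Then $\ip{u_j}{v_j}\ge0$ because $\cos\vartheta\le0$. Also $\sum_j\Delta_j=0$, because $e^{\ii(\vartheta\pm\pi/n)}$ are $n$th roots of unity different from $1$.

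If $\widetilde\gamma<\gamma^*$, choose $\lambda^2=\gamma^*/h$. Then $\gamma=\widetilde\gamma/\gamma^*\in(0,1)$, and \eqref{app} is the hypothesis of Lemma \ref{suff}. If $\widetilde\gamma>\gamma^*$, the equality case of \eqref{app} satisfies \eqref{viol}, and Lemma \ref{div} applies with $r=2$.
\end{proof}

\begin{rem}
The ranges in the appendix of \cite{ZFDL} are derived from the diagonal entries of the matrix inequality alone, which do not ensure semidefiniteness. For the parallel method with equal constants, the range stated there is $\widetilde\gamma<2-h(\frac1{2\sigma}+cL)$, with $c=2$ for $n=3$ and $c=3$ for $n\ge4$. By Theorem \ref{three}, the correct $c$ is the largest eigenvalue of the tridiagonal matrix with diagonal $(2,\dots,2,0)$ and off-diagonal entries $1$. It equals $1+\sqrt2$ for $n=3$. For $n\ge4$ it exceeds $3$, since $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ is a proper principal submatrix of this irreducible nonnegative matrix. So for every $n\ge3$ the stated range contains parameters for which the method diverges in $\R^4$. This does not affect \cite[Theorem 4.1]{ZFDL}.
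\end{rem}

\end{document}
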